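\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp exponents for the best $\star$-polynomial approximation of non-autonomous linear ODEs with normal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear non-autonomous systems of ODEs, of arbitrary size, whose coefficient matrices are normal but need not commute. Their spectra lie in a compact convex set $K\ni0$ that is a segment or has a piecewise analytic boundary. We prove that the worst-case uniform error of the best $\star$-polynomial of degree $n$ is $n^{\gamma(K)+o(1)}$ times the best polynomial approximation error of the exponential on $K$. The exponent is an explicit integral involving the exterior conformal map of $K$. It is $0$ only for discs and $1/2$ only for segments and polygons, and for ellipses it is given by an elliptic integral. We also find the exact exponent in the $L_2$ norm.
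\end{abstract}

\noindent\textbf{Key words.} Non-autonomous linear ODEs, $\star$-product, polynomial approximation, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65L05, 41A25, 30E10, 47A60

\section{Introduction}
The $\star$-product expresses the solution of a linear non-autonomous ODE through a resolvent in an algebra of distributions \cite{GLTJ}. Pozza \cite{Po24} posed the problem of the best polynomial approximation of this resolvent, as a basis for the analysis of Krylov-type methods. For Hermitian coefficients, he bounded the error by that of the best uniform polynomial approximation of the scalar exponential. His theorem has a hypothesis on the eigenvectors which forces the coefficient matrices at different times to commute (Remark~\ref{rem:comm}).

Let $\tilde A(t)\in\mathbb C^{N\times N}$ be analytic and normal on $[0,1]$, let $\tilde v\in\mathbb C^N$ be a unit vector, and consider
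\begin{equation}\label{eq:ode}
 \tilde u'(t)=\tilde A(t)\tilde u(t),\quad \tilde u(0)=\tilde v,\quad t\in[0,1].
\end{equation}
Suppose that all the eigenvalues lie in a compact convex set $K\ni0$. If the matrices commute, the argument of \cite{Po24} bounds the error by the scalar error on $K$, whatever the shape of $K$ and the size $N$.

Here we determine how much of this bound survives without commutativity, when $K$ is a segment or has a piecewise analytic boundary. In the uniform norm, the worst case at degree $n$ is larger by the factor $n^{\gamma(K)+o(1)}$. The exponent depends on the shape of $K$ and takes every value in $[0,1/2]$, and the factor is bounded only for discs. In the $L_2$ norm used in \cite{Po24}, the exponent is lowered by an amount that depends on the position of the origin. Hermitian coefficients turn out to be an extreme case in both norms.

This dependence on the shape is absent for a constant matrix. There, Faber expansions lose only a constant factor on every convex set containing the field of values \cite{Be05,BR09}. Bounds for $\star$-Taylor polynomials of constant matrices are given in \cite{PZ26}. Approximation by $\star$-polynomials amounts to linear acceleration of the Picard iteration, studied for constant coefficients in \cite{Lu92,Ne90}. Ni and Ying \cite{NY26} bound errors for time-ordered evolutions by Wiener norms. Like them, we write the error as a superposition of propagators. We know of no published lower bound that separates the commuting and non-commuting cases of the problem in \cite{Po24}.

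Section~\ref{sec:basics} contains the definitions and the main result, and Section~\ref{sec:entire} restates the problem in terms of entire functions. Sections~\ref{sec:upper} and~\ref{sec:lower} give matching estimates for the contribution of a short arc of $\partial K$. The arcs are combined in Section~\ref{sec:proof}, and Section~\ref{sec:conc} lists some open questions.

\section{Basics and main result}\label{sec:basics}
Let $\Theta=\Theta(t-s)$ be the Heaviside function, and put $A(t,s)=\tilde A(t)\Theta(t-s)$. The $\star$-product is $(f\star g)(t,s)=\int_0^1f(t,\tau)g(\tau,s)\dd\tau$, and $A^{\star0}=I\delta(t-s)$ is its identity. We only need the iterated integrals
\[
 U_k(t):=(\Theta\star A^{\star k})(t,0)=\int_{0<t_1<\dots<t_k<t}\tilde A(t_k)\cdots\tilde A(t_1)\dd t_1\cdots\mathrm dt_k,\qquad U_0=I.
\]
The $\star$-resolvent $\sum_kA^{\star k}$ gives the solution $\tilde u=\sum_kU_k\tilde v$. A $\star$-polynomial $\sum_{k\le n}\alpha_kA^{\star k}$, with constants $\alpha_k\in\mathbb C$, gives the approximation $\sum_{k\le n}\alpha_kU_k\tilde v$. For $r\in\{2,\infty\}$, we compare
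\[
 E^\star_{n,r}(K):=\sup\ \min_{\alpha_0,\dots,\alpha_n}\Big\|\tilde u-\sum_{k=0}^n\alpha_kU_k\tilde v\Big\|_{L_r(0,1)},\qquad
 E_n(K):=\min_{\deg p\le n}\max_{x\in K}|e^x-p(x)|.
\]
Vectors carry the Euclidean norm. The supremum is over all $N$ and all equations \eqref{eq:ode} with $\|\tilde v\|=1$ and with $\tilde A(t)$ analytic, normal, and with spectrum in $K$.

A compact convex set $K\subset\mathbb C$ is \emph{admissible} if it contains $0$ and is either a nondegenerate segment or bounded by finitely many regular analytic arcs. Let
\[
 \Psi(w)=cw+c_0+O(1/w),\qquad c>0,
\]
map $|w|>1$ conformally onto $\mathbb C\setminus K$. It is continuous up to the unit circle. By reflection, it is analytic with $\Psi'\neq0$ at all but finitely many points of the circle. Since $K$ is convex, $\Re(1+w\Psi''/\Psi')>0$ for $|w|>1$, and the images of the circles $|w|=\rho>1$ are convex \cite[Chapter~2]{Pom}. For almost every $\theta$ we can thus define
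\[
 \kappa(\theta):=1+\frac{e^{i\theta}\Psi''(e^{i\theta})}{\Psi'(e^{i\theta})},\qquad \varphi(\theta):=\arg\kappa(\theta)\in[-\tfrac\pi2,\tfrac\pi2].
\]
Let $2\pi\mu(K)$ be the measure of the set of $\theta\in[0,2\pi]$ for which the tangent line at $\Psi(e^{i\theta})$ misses the origin. Thus $\mu(K)=1$ if $0$ is an interior point, and $\mu(K)=0$ for a segment.

\begin{theorem}[Main result]\label{thm:main}
Let $K$ be admissible, let $r\in\{2,\infty\}$, and define
\[
 \gamma(K):=\frac1{4\pi}\int_0^{2\pi}\big(1-\cos\varphi(\theta)\big)\dd\theta .
\]
Then, as $n\to\infty$,
\[
 E^\star_{n,r}(K)=n^{\gamma(K)-\mu(K)/r+o(1)}\,E_n(K).
\]
\end{theorem}

The upper bound is achieved with coefficients $\alpha_k$ that do not depend on the equation. For the lower bound we construct, for each $n$, one equation on which all $\star$-polynomials of degree at most $n$ have a large error. Table~\ref{tab} shows some values of the exponent.

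\begin{corollary}\label{cor}
Let $K$ be admissible.
\begin{enumerate}
\item The ratio $E^\star_{n,\infty}(K)/E_n(K)$ is bounded if and only if $K$ is a disc. For all other sets, $\gamma(K)>0$.
\item We have $\gamma(K)\le1/2$, with equality exactly for segments and polygons. If $K$ is a real interval, so that the coefficients are Hermitian, then $E^\star_{n,2}(K)=n^{1/2+o(1)}E_n(K)$.
\item If $0$ is an interior point and $K$ is not a polygon, then $E^\star_{n,2}(K)=o(E_n(K))$.
\item For the filled ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$,
\[
 \gamma(K)=\frac12-\frac{1-k}{\pi}\int_0^{\pi/2}\frac{\mathrm d\theta}{\sqrt{1-k^2\sin^2\theta}},\qquad k=\rho^{-4}.
\]
These values fill the interval $(0,1/2)$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\caption{The exponent of $n$ in $E^\star_{n,r}(K)/E_n(K)$.}\label{tab}
\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
Set $K$ & $r=\infty$ & $r=2$\\ \hline
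Segment containing $0$ & $1/2$ & $1/2$\\
Convex polygon with $0$ in its interior & $1/2$ & $0$\\
Ellipse with foci $\pm1$ and $\rho=2$ & $\approx0.0308$ & $\approx-0.4692$\\
Disc with $0$ in its interior & $0$ & $-1/2$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}\label{rem:comm}\upshape
The main theorem of \cite{Po24} assumes that $\tilde q_j'\Theta+\tilde q_j\delta$ and $\tilde\lambda_j\Theta$ commute under $\star$ for each eigenpair $(\tilde\lambda_j,\tilde q_j)$. Their commutator is $\tilde q_j'(t)\int_s^t\tilde\lambda_j(\tau)\dd\tau\,\Theta(t-s)$. By analyticity, either $\tilde q_j$ is constant or $\tilde\lambda_j\equiv0$, so the matrices $\tilde A(t)$ commute. The components of the error are then determined by the values of $\exp-p$ at $\int_0^t\tilde\lambda_j$, where $p(x)=\sum\alpha_kx^k/k!$. These integrals start at $0$, which is why the set must contain the origin even for $\tilde A\equiv1$.
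\end{remark}

From now on, $K$ is admissible, $0<\eps<1/4$, and $n$ is large. To shorten the formulas, we use approximants of degree less than $n$. The letter $C$ denotes positive constants that never depend on $n$, on the equation, or on the approximant, and $\asymp$ denotes equality up to such constants.

\section{Entire functions and the $\star$-product}\label{sec:entire}
Let $h(z):=\max_{x\in K}\Re(zx)\ge0$. The function $U(t;z):=\sum_kz^kU_k(t)$ solves $\partial_tU=z\tilde AU$, so $\|U(t;z)\|\le e^{th(z)}$. For an entire function $f$ of exponential type and an entire function $g$, put
\[
 \langle f,g\rangle:=\sum_{k\ge0}\frac{f^{(k)}(0)\,g^{(k)}(0)}{k!}.
\]
If $f(z)=e^{xz}$, then $\langle f,g\rangle=g(x)$. With $p(x)=\sum_{k<n}\alpha_kx^k/k!$, the error of the $\star$-polynomial is
\begin{equation}\label{eq:error}
 \tilde u(t)-\sum_{k<n}\alpha_kU_k(t)\tilde v=\langle U(t;\cdot)\tilde v,\ \exp-p\rangle .
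\end{equation}

Suppose that $\|f\|\le e^h$. By P\'olya's representation \cite[Chapter~5]{Boas}, the Borel transform $\mathcal Bf(x)=\sum_kf^{(k)}(0)x^{-k-1}$ extends analytically to $\mathbb C\setminus K$, and
\begin{align}
 \mathcal Bf(x)&=z\int_0^\infty f(sz)e^{-szx}\dd s\qquad\text{if }\Re(zx)>h(z),\label{eq:laplace}\\
 \langle f,g\rangle&=\frac1{2\pi}\int_0^{2\pi}g(\Psi(w))\,w\Psi'(w)\,\mathcal Bf(\Psi(w))\dd\theta,\qquad w=e^{i\theta+1/n}.\label{eq:polya}
\end{align}
For $x\in K$, the function $(\Psi(w)-x)/(w\Psi'(w))$ equals $1$ at infinity. It has a positive real part because the level curves are convex. By Harnack's inequality, this real part is at least $(|w|-1)/(|w|+1)$. Taking $z=1/(w\Psi'(w))$ in \eqref{eq:laplace} gives
\begin{equation}\label{eq:crude}
 \|w\Psi'(w)\mathcal Bf(\Psi(w))\|\le3n\quad(|w|=e^{1/n}),\qquad \|\langle f,g\rangle\|\le3n\max_{K_n}|g|,
\end{equation}
where $K_n$ is the compact set bounded by the image of $|w|=e^{1/n}$.

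Put $d_n:=c^n/n!$. For $0<\varrho\le1$ and $k\geq 1$, the coefficient of $w^k$ in the Laurent series of $e^{\varrho\Psi(w)}$ is
\begin{equation}\label{eq:ak}
 a_k(\varrho)=\varrho^kd_k\big(e^{\varrho c_0}+O(1/k)\big),
\end{equation}
uniformly in $\varrho$. Indeed, $e^{\varrho\Psi}$ is $e^{\varrho cw}$ times a series in $1/w$ with bounded coefficients and constant term $e^{\varrho c_0}$. The Faber expansion of the exponential is $\sum_ka_k(1)\Phi_k$, and $|\Phi_k|\le2$ on the convex set $K$ \cite{KP67}. The Bernstein--Walsh inequality gives $|\Phi_k|\le2e^{k/n}$ on $K_n$. Moreover, subtracting a polynomial of degree less than $n$ does not change the $n$th Faber coefficient, so $E_{n-1}(K)\ge|a_n(1)|$. Therefore
\begin{equation}\label{eq:scalar}
 g_0:=\sum_{k\ge n}a_k(1)\Phi_k\quad\text{satisfies}\quad\max_{K_n}|g_0|\le Cd_n,\qquad\text{and}\qquad E_{n-1}(K)\asymp d_n.
\end{equation}

Different parts of $\partial K$ will amplify the error by different powers of $n$. We balance them with a Szeg\H o function, as is usual in weighted extremal problems \cite{Wi69}. Let $\nu$ be a real trigonometric polynomial with mean $\bar\nu$. Let $V$ be the polynomial in $1/w$ with $V(\infty)=0$ and $\Re V(e^{i\theta})=\bar\nu-\nu(\theta)$, and set
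\begin{equation}\label{eq:S}
 S(w):=n^{V(w)},\qquad\text{so that}\quad S(\infty)=1,\quad|S(e^{i\theta})|=n^{\bar\nu-\nu(\theta)}.
\end{equation}

\begin{lemma}\label{lem:B}
Let $1-2/n\le\varrho\le1$, and let $B(w)$ be the sum of the nonnegative powers in the Laurent series of $e^{\varrho\Psi(w)}w^{-n}/S(w)$. Then $|B(w)|\asymp d_n$ for $|w|\le2$.
\end{lemma}
\begin{proof}
Write $1/S=\sum_{k\ge0}s_kw^{-k}$. Then $s_0=1$, and Cauchy's estimate on $|w|=\log n$ gives $|s_k|\le C\log^kn$. By \eqref{eq:ak}, $|a_{n+l}(\varrho)|\le C(c/n)^l|a_n(\varrho)|$. Hence
\[
 B(w)=\sum_{j,k\ge0}a_{n+j+k}(\varrho)s_kw^j=a_n(\varrho)\big(1+O(n^{-1}\log n)\big),
\]
and $|a_n(\varrho)|\asymp d_n$.
\end{proof}

Finally, we describe the boundary locally. Put $\lambda(\theta):=\Psi(e^{i\theta})$ and $\zeta(\theta):=i/\lambda'(\theta)$. On the analytic arcs, $\lambda''=i\kappa\lambda'$ and $\zeta'=-i\kappa\zeta$. The curvature is $\Re\kappa/|\lambda'|$, and $1/\zeta$ is an outer normal. Consequently,
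\begin{gather}
 h(\zeta(\theta))=\Re\big(\zeta(\theta)\lambda(\theta)\big),\label{eq:support}\\
 \zeta(\theta)\big(\lambda(y)-\lambda(\theta)\big)=i(y-\theta)-\tfrac12\kappa(\theta)(y-\theta)^2+O(|y-\theta|^3).\label{eq:taylor}
\end{gather}
We call $\theta$ \emph{regular} if it is interior to an analytic arc, $\kappa(\theta)\ne0$, and each of the functions $\Re\kappa$ and $h\circ\zeta$ is either positive at $\theta$ or zero near $\theta$. By analyticity, the regular angles form an open set with countable complement. Where $h\circ\zeta$ vanishes identically, $\lambda/\lambda'$ is real, so the arc lies on a line through $0$. The \emph{local exponent}
\[
 \gamma_r(\theta):=\frac{1-\cos\varphi(\theta)}2-\begin{cases}1/r,&h(\zeta(\theta))>0,\\0,&h(\zeta(\theta))=0,\end{cases}
\]
is continuous on the regular set. It takes values in $[-\frac12,\frac12]$ and has mean $\gamma(K)-\mu(K)/r$.

In the next two sections, $\theta_0$ is a regular angle, $z_0=\zeta(\theta_0)$, $\kappa_0=\kappa(\theta_0)$, and $\varphi_0=\varphi(\theta_0)$. The letter $J$ stands for any sufficiently short arc centered at $\theta_0$; how short depends only on $K$, $\theta_0$, and $\eps$. A family $b=b_n$ of smooth functions is \emph{slow} if $|b^{(k)}|\le C_k\log^kn$ for all $k\ge0$.

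\section{An uncertainty inequality for normal coefficients}\label{sec:upper}
The bound $\|U(T;z)\|\le e^{Th(z)}$ can be attained at any given $z$. The next lemma limits how closely a matrix entry can approach it along an arc of the curve $\zeta$. The proof uses an identity for the Fisher information of a weighted entire function, as Carlen \cite{Ca91} does for the Gaussian weight.

\begin{lemma}\label{lem:decay}
Assume $\Re\kappa_0>0$. For every $T\ge0$, every continuous normal $\tilde A$ on $[0,T]$ with spectra in $K$, and all unit vectors $v_1,v_2$,
\[
 \int_J\big|v_2^HU(T;\zeta(\theta))v_1\big|\,e^{-Th(\zeta(\theta))}\dd\theta\le C(1+T)^{-\frac12\cos\varphi_0+\eps}.
\]
\end{lemma}
\begin{proof}
We first choose a weight, identifying $\mathbb C$ with $\mathbb R^2$. Since the curvature is positive, $h$ is smooth near $z_0$. Its Hessian at $z_0$ is $a\,e_1e_1^T$, where $a>0$ and $e_1$ is a unit vector parallel to $iz_0$. Let $\mathcal C$ be a short piece of the curve $\zeta$ around $z_0$. Its unit normal $e_2$ at $z_0$ is parallel to $\kappa_0z_0$. The matrix $Q:=a(e_1e_1^T+e_2e_2^T)$ thus has trace $2a$ and determinant $a^2\cos^2\varphi_0>0$, and
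\[
 \beta:=\frac{(\tr Q^{1/2})^2}{2\tr Q}=\frac{1+\cos\varphi_0}2 .
\]
Let $D$ be a closed disc centered at $z_0$, and $D'$ the concentric disc of half the radius. Put
\[
 \Omega(z):=2h(z)+a\operatorname{dist}(z,\mathcal C)^2+\eta(z),
\]
where $\eta\ge0$ is smooth and vanishes exactly on $D'$. Taking first $D$ and then $\eta$ small, we have
\[
 (1-\tfrac\eps2)Q\le\tfrac12\operatorname{Hess}\Omega\le(1+\tfrac\eps2)Q\qquad\text{on }D.
\]
For $x\in K$, the function $\Omega_x(z):=\Omega(z)-2\Re(xz)$ is nonnegative. If $z_x$ minimizes it over $D$, strong convexity gives
\begin{equation}\label{eq:convex}
 \Omega_x(z)\ge(1-\tfrac\eps2)\,|Q^{1/2}(z-z_x)|^2,\qquad z\in D.
\end{equation}

Next, let $f$ be a scalar entire function, $t\ge1$, and $F=|f|^2e^{-t\Omega}$. Away from the zeros of $f$, we have $\Delta F=|\nabla F|^2/F-tF\Delta\Omega$. For a smooth vector field $X$, expanding $|\nabla F+2tFX|^2\ge0$ therefore gives
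\begin{equation}\label{eq:pointwise}
 tF|X|^2\ge F\big(\dv X-\tfrac14\Delta\Omega\big)-\dv\big(FX+\tfrac1{4t}\nabla F\big).
\end{equation}
By continuity, this also holds at the zeros. Choose
\[
 X=\sigma Q^{1/2}(z-z_x),\qquad\sigma=(1+\tfrac\eps2)\frac{\tr Q}{\tr Q^{1/2}}.
\]
Then $\dv X-\frac14\Delta\Omega\ge\sigma^2\beta/(1+\frac\eps2)$, and $|X|^2\le\sigma^2\Omega_x/(1-\frac\eps2)$ by \eqref{eq:convex}. Fix a smooth cutoff $\chi\ge0$, supported inside $D$ and equal to $1$ near $D'$. We multiply \eqref{eq:pointwise} by $\chi$ and integrate over $D$, moving the derivatives in the last term onto $\chi$. Uniformly in $x\in K$, we get
\begin{equation}\label{eq:uncertainty}
 t\int\chi F\,\Omega_x\ge(\beta-\eps)\int\chi F-C\int_{\operatorname{supp}\nabla\chi}F.
\end{equation}

Now consider $m(t):=\int\chi\,\|U(t;z)v_1\|^2e^{-t\Omega}$. At a fixed time $t\geq1$, let $\tilde q_j$ be orthonormal eigenvectors of $\tilde A(t)$, with eigenvalues $x_j\in K$, and put $F_j=|\tilde q_j^HU(t;z)v_1|^2e^{-t\Omega}$. On the support of $\nabla\chi$ we have $\sum_jF_j\le e^{-t\eta}\le e^{-t/C}$. So \eqref{eq:uncertainty} yields
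\[
 m'(t)=-\sum_j\int\chi F_j\,\Omega_{x_j}\le-\frac{\beta-\eps}t\,m(t)+Ce^{-t/C}.
\]
Since $m(1)\le C$, it follows that $m(T)\le CT^{-\beta+\eps}$ for $T\ge1$.

For $\theta\in J$, the nonnegative function $\Omega_{\lambda(\theta)}$ vanishes at $\zeta(\theta)$. Hence it is at most $C/T$ on the disc of radius $T^{-1/2}$ about this point, a disc that lies in $D'$ for large $T$. Apply the sub-mean value inequality to $\|U(T;z)v_1e^{-T\lambda(\theta)z}\|^2$ on this disc, and integrate in $\theta$. Each $z$ is covered for a set of $\theta$ of measure at most $CT^{-1/2}$, so
\begin{equation}\label{eq:square}
 \int_J\|U(T;\zeta(\theta))v_1\|^2e^{-2Th(\zeta(\theta))}\dd\theta\le CT^{1/2}m(T)\le CT^{-\frac12\cos\varphi_0+\eps}.
\end{equation}
Finally, factor $U(T;z)$ into the propagators over $[0,T/2]$ and $[T/2,T]$. The transpose of the latter is the propagator of the normal family $\tilde A(T-t)^T$ over $[0,T/2]$. The Cauchy--Schwarz inequality and \eqref{eq:square}, applied to the two factors with initial vectors $v_1$ and $\bar v_2$, prove the lemma for large $T$. For bounded $T$ it is trivial.
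\end{proof}

\begin{proposition}\label{prop:upper}
Let $b$ be slow and supported in $J$. For an equation \eqref{eq:ode} with spectra in $K$, put $f_t=U(t;\cdot)\tilde v$ and
\[
 H(t):=\int b(\theta)e^{in\theta}\,\mathcal Bf_t\big(\Psi(e^{i\theta+1/n})\big)\dd\theta .
\]
Then $\|H\|_{L_r}\le Cn^{\gamma_r(\theta_0)+2\eps}$.
\end{proposition}
\begin{proof}
Write $\zeta(\theta)\Psi(e^{i\theta+1/n})=\zeta(\theta)\lambda(\theta)+\xi(\theta)/n$. Then $\xi\to1$ in $C^\infty(J)$ as $n\to\infty$.

Suppose first that the arc is straight. Then $\cos\varphi_0=0$, and $\Re(z_0\lambda)=h(z_0)$ on $J$. Formula \eqref{eq:laplace} with $z=z_0$ gives
\[
 H(t)=z_0\int_0^\infty f_t(sz_0)e^{-sh(z_0)}\int b\,e^{-sz_0\xi/(n\zeta)}\,e^{i(n\theta-s\Im(z_0\lambda))}\dd\theta\dd s.
\]
The second derivative of $\Im(z_0\lambda)$ at $\theta_0$ is $-\Im\kappa_0\neq0$. Van der Corput's lemma \cite[Chapter~VIII]{St93} bounds an integral whose phase has second derivative at least $s/C$ in modulus by $Cs^{-1/2}$ times the $C^1$ norm of the amplitude. The inner integral is therefore at most $C(1+s)^{-1/2}e^{-s/(2n)}\log n$. The factor in front of it has norm at most $e^{-s(1-t)h(z_0)}$, whose $L_r$ norm in $t$ is at most $C(1+s)^{\gamma_r(\theta_0)-1/2}$. Since $\gamma_r(\theta_0)\ge0$ here, integration in $s$ gives $\|H\|_{L_r}\le Cn^{\gamma_r(\theta_0)}\log^2n$.

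Suppose now that $\Re\kappa_0>0$, which implies $h(z_0)>0$. Formula \eqref{eq:laplace} with $z=\zeta(\theta)$ gives
\[
 H(t)=\int_0^\infty\!\!\int b\,\zeta\,e^{-s\xi/n}\,\psi\,e^{i(n-s)\theta}\dd\theta\dd s,\qquad\psi(\theta):=f_t(s\zeta(\theta))\,e^{s(i\theta-\zeta(\theta)\lambda(\theta))}.
\]
For complex $\theta$ near $J$,
\[
 \log\|\psi(\theta)\|\le s\big[h(\zeta)+\Re(i\theta-\zeta\lambda)\big].
\]
The bracket is smooth and vanishes for real $\theta$ by \eqref{eq:support}. So does its differential, because there $\mathrm dh=\Re(\lambda\dd\zeta)$ and $\mathrm d(i\theta-\zeta\lambda)=-\lambda\dd\zeta$. The bracket is thus at most $C(\Im\theta)^2$, and Cauchy's estimates give $\|\psi^{(k)}\|\le C_k(1+s)^{k/2}$ on $J$.

If $|s-n|>n^{1/2+\eps}$, then $k$ integrations by parts bound the inner integral by
\[
 C_ke^{-s/(2n)}\Big(\frac{\log n+\sqrt{1+s}}{|s-n|}\Big)^k\le C_k'e^{-s/(2n)}n^{-k\eps}.
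\]
For $k\ge2/\eps$, these values of $s$ contribute $O(1/n)$. For $|s-n|\le n^{1/2+\eps}$, we apply Lemma~\ref{lem:decay} to $\tilde A(\cdot/s)$ with $T=st$ and arbitrary $v_2$. The norm of the inner integral is then at most
\[
 Ce^{-s(1-t)/C}(1+st)^{-\frac12\cos\varphi_0+\eps}.
\]
Its $L_r$ norm in $t$ is at most $Cn^{-1/r-\frac12\cos\varphi_0+\eps}$. Multiplying by the length $2n^{1/2+\eps}$ of this range concludes the proof.
\end{proof}

\section{Construction of nearly extremal equations}\label{sec:lower}
For the lower bound, we temporarily allow piecewise constant coefficients on separable Hilbert spaces. Let $\mathcal F_T$ be the class of operator-valued functions
\begin{equation}\label{eq:class}
 f(z)=W_Le^{\tau_LzA_L}W_{L-1}\cdots W_1e^{\tau_1zA_1}W_0,\qquad\tau_j\ge0,\quad\sum_j\tau_j\le T,
\end{equation}
where the $A_j$ are normal with spectra in $K$, and the $W_j$ are contractions between the relevant spaces. Every such function satisfies $\|f\|\le e^{Th}$.

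\begin{lemma}\label{lem:class}
The classes $\mathcal F_T$ have the following properties.
\begin{enumerate}
\item They are closed under finite direct sums and transposition, and $\mathcal F_T\mathcal F_{T'}\subset\mathcal F_{T+T'}$.
\item If $\omega$ is a complex measure on $TK$ of total variation at most $1$, then $\int e^{xz}\dd\omega(x)\in\mathcal F_T$.
\item Every scalar $f\in\mathcal F_T$ equals $v_2^HU(T;z)v_1$ for unit vectors $v_1,v_2$ and a piecewise constant normal coefficient with spectra in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For direct sums, pad with $A_j=0$ and pass to a common subdivision of $[0,T]$. The rest of Item~1 is immediate. For Item~2, use multiplication by $x/T$ on $L_2(|\omega|)$. For Item~3, successively replace each $W_j$ by the isometry $v\mapsto(W_jv,(I-W_j^HW_j)^{1/2}v)$. On the added summand, let all later $A_k$ act as zero and all later $W_k$ as the identity. The first component of the new product is $f$. Now use these isometries to identify each space with a subspace of the next, and extend each $A_j$ by zero.
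\end{proof}

The construction locates the angle $\theta$ of the point $z=\zeta(\theta)$ one digit at a time, in the spirit of Kitaev's phase estimation \cite{Ki95}. The evolution is in general not unitary, so each digit costs some amplitude. We first show, in the quadratic model given by \eqref{eq:taylor}, that the cost can be made as small as Lemma~\ref{lem:decay} permits.

\begin{lemma}\label{lem:gauss}
There are an integer $R\ge2$, numbers $\sigma_1,\dots,\sigma_L>0$, and contractions $W_0:\mathbb C\to L_2(\mathbb R)$, $W_1,\dots,W_{L-1}$ on $L_2(\mathbb R)$, and $W_L:L_2(\mathbb R)\to\mathbb C^R$ with the following property. For $1\le j\le R$ and $x\in[\frac{j-1}R,\frac jR]$, the $j$th entry of
\begin{equation}\label{eq:model}
 W_Le^{-\sigma_L\kappa_0(y-x)^2/2}\,W_{L-1}\cdots W_1e^{-\sigma_1\kappa_0(y-x)^2/2}\,W_0
\end{equation}
has squared modulus at least $2R^{-\cos\varphi_0-\eps}$. The exponentials act by multiplication on functions of $y$.
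\end{lemma}
\begin{proof}
For $\Re\alpha>0$, let $G_\alpha(y)=(\Re\alpha/\pi)^{1/4}e^{-\alpha y^2/2}$, a unit vector. The modulus of its Fourier transform depends only on $\Re(1/\alpha)$. The translates of $G_\alpha$ by $x$ and $x'$ have inner product $\exp\big(-(x-x')^2/(4\Re(1/\alpha))\big)$. Put $\omega=e^{i\varphi_0/2}$.

Take $W_01=G_1$ and $\sigma_1=1$. A Gaussian integral shows that the Gram kernel of the vectors $v_x=e^{-\kappa_0(y-x)^2/2}G_1$ is
\[
 k(x)\overline{k(x')}\exp\Big(-\frac{|\kappa_0|^2(x-x')^2}{4(1+\Re\kappa_0)}\Big),
\]
with $k$ continuous and nowhere zero. Define $\rho_0>0$ by $\Re(1/(\rho_0\omega))=(1+\Re\kappa_0)/|\kappa_0|^2$. The Gram kernels then agree, so a partial isometry $W_1$ maps $v_x$ to $k(x)G_{\rho_0\omega}(\cdot-x)$ for all $x$.

Each further step narrows the Gaussian. Fix a small $\eta>0$, and put $\eta'=\eta\cos\varphi_0/\cos(\varphi_0/2)$. If $\sigma|\kappa_0|=\eta\rho$, then
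\[
 e^{-\sigma\kappa_0y^2/2}G_{\rho\omega}=(1+\eta')^{-1/4}G_\alpha,\qquad\alpha=\rho\omega(1+\eta\omega).
\]
Moreover,
\[
 \Re\frac1\alpha=\Re\frac1{\Lambda\rho\omega},\qquad\Lambda:=\frac{|1+\eta\omega|^2}{1+\eta'}=1+\frac\eta{\cos(\varphi_0/2)}+O(\eta^2).
\]
Hence a unitary Fourier multiplier maps $G_\alpha$ to $G_{\Lambda\rho\omega}$. It commutes with translations, so it works for all $x$ at once. Such a step multiplies $\rho$ by $\Lambda>1$, and it multiplies the squared norm by
\[
 (1+\eta')^{-1/2}=\Lambda^{-\frac12\cos\varphi_0+O(\eta)}.
\]
For $\eta$ small enough and $x\in[0,1]$, we obtain after $l$ steps a multiple of $G_{\rho\omega}(\cdot-x)$, with $\rho=\rho_0\Lambda^l$. Its squared norm is at least $C^{-1}\rho^{-\frac12\cos\varphi_0-\eps/4}$, with $C$ independent of $l$.

Let $R=\lceil\sqrt\rho\,\rceil$, and finish by taking the inner products with the normalized indicator functions of the intervals $[\frac{j-1}R,\frac jR]$. On an interval containing $x$ we have $|\rho\omega(y-x)^2/2|\le1/2$. So the corresponding inner product of $G_{\rho\omega}(\cdot-x)$ is bounded below in modulus, uniformly for $\rho\geq1$. The squared modulus of the $j$th entry is thus at least $C^{-1}R^{-\cos\varphi_0-\eps/2}$, and it suffices to take $l$ large.
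\end{proof}

\begin{lemma}\label{lem:filter}
For every large $n$, there are a partition of $J$ into arcs $I$ of length $\ell\asymp n^{-1/2+\eps}$, a time $\tau\asymp n^{1-2\eps}$, and scalar functions $M_I\in\mathcal F_\tau$ such that:
\begin{enumerate}
\item $\sum_IM_If_I\in\mathcal F_T$ for all $T\ge\tau$ and all scalar $f_I\in\mathcal F_{T-\tau}$;
\item if $\theta\in I$ and $|z-\zeta(\theta)|\le\ell/C$, then
\[
 \tfrac12\,n^{-(\cos\varphi_0+\eps)/2}\le\big|M_I(z)e^{-\tau\lambda(\theta)z}\big|\le2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take the data of Lemma~\ref{lem:gauss}, and compress all the factors in \eqref{eq:model} to $L_2(-Y,Y)$. For a large fixed $Y$, this changes the result by as little as we wish, uniformly in $x\in[0,1]$.

Consider any subarc $[\theta_1,\theta_1+\ell']$ of $J$. In \eqref{eq:class}, let every $A_j$ be multiplication by $\lambda(\theta_1+\ell'y)$ on $L_2(-Y,Y)$, and let $\tau_j=\sigma_j/\ell'^2$. Use the compressed $W_j$, preceded for $j\ge1$ by multiplication by $e^{-i\sigma_jy/\ell'}$. This defines a column of $R$ functions in $\mathcal F_{\tau'}$, where $\tau'=\sum_j\sigma_j/\ell'^2$. For $\theta=\theta_1+\ell'x$, formula \eqref{eq:taylor} gives
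\[
 e^{-i\sigma_jy/\ell'}e^{\tau_j\zeta(\theta)(A_j-\lambda(\theta))}=e^{-i\sigma_jx/\ell'}\exp\big(-\tfrac12\sigma_j\kappa_0(y-x)^2+O(|J|)\big),
\]
uniformly for $|y|\le Y$ and $x\in[0,1]$. The first factor on the right is a scalar of modulus $1$.

Divide the subarc into $R$ equal parts. For $\theta$ in one of them, let $a(z)$ be the corresponding entry of the column, multiplied by $e^{-\tau'\lambda(\theta)z}$. If $J$ is short enough, then
\begin{equation}\label{eq:onestep}
 R^{-\cos\varphi_0-\eps}\le|a(\zeta(\theta))|^2\le1,\qquad|a(z)|\le e^{C|z-\zeta(\theta)|/\ell'}.
\end{equation}
The upper bounds hold because $\Re\big(\zeta(\theta)(A_j-\lambda(\theta))\big)\le0$ and $\|A_j-\lambda(\theta)\|\le C\ell'$. By Cauchy's estimate,
\begin{equation}\label{eq:relative}
 \Big|\frac{a(z)}{a(\zeta(\theta))}-1\Big|\le\frac{C|z-\zeta(\theta)|}{\ell'}\qquad\text{for }|z-\zeta(\theta)|\le\ell'.
\end{equation}

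Now subdivide $J$ into $R$ parts repeatedly, until the length $\ell=|J|R^{-k}$ is of order $n^{-1/2+\eps}$. Apply the column of $J$, then the direct sum of the columns of its $R$ parts, and so on. We get a column indexed by the final arcs $I$, whose $I$th entry is a product of $k$ factors, one from each level. Call its total time $\tau/2$. A geometric sum shows that $\tau\asymp\ell^{-2}$.

Let $M_I$ be the square of the $I$th entry. The sum in Item~1 is the product of the transposed column, the diagonal matrix of the $f_I$, and the column, so Lemma~\ref{lem:class} applies. By \eqref{eq:onestep}, the modulus in Item~2 at $z=\zeta(\theta)$ lies between $(\ell/|J|)^{\cos\varphi_0+\eps}\ge n^{-(\cos\varphi_0+\eps)/2}$ and $1$. Since the sum of $1/\ell'$ over the levels is at most $1/\ell$, \eqref{eq:relative} gives Item~2 on a disc of radius $\ell/C$.
\end{proof}

We can now realize a local piece of the $n$th Faber coefficient, up to a negligible remainder, as a small multiple of a matrix entry of a propagator.

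\begin{proposition}\label{prop:lower}
Let $b$ be slow and supported in $J$, and let $\varrho=1-2/n$. Then
\begin{equation}\label{eq:realize}
 \int b(y)e^{-iny}e^{\varrho\lambda(y)z}\dd y=Cn^{-\gamma_\infty(\theta_0)+2\eps}f(z)+O\big(n^{-5}e^{h(z)}\big),
\end{equation}
uniformly in $z\in\mathbb C$, with a scalar $f\in\mathcal F_{t_n}$. Here $t_n=1-1/n$ if $h(z_0)>0$. Otherwise, $t_n<1$ is independent of $n$.
\end{proposition}
\begin{proof}
We replace $z$ by $nz$ and put $m=n-2$, $T=nt_n$. Take $\ell$, $\tau$, and $M_I$ from Lemma~\ref{lem:filter}. We claim that
\begin{equation}\label{eq:inclusion}
 m\lambda(y)-\tau\lambda(\theta)\in(T-\tau)K\qquad\text{for }y,\theta\in J,\ |y-\theta|\le n^{-1/2}.
\end{equation}
By Taylor's formula, this point equals $(m-\tau)\lambda(y')+o(1)$, where $y'=\theta+\frac m{m-\tau}(y-\theta)$. If $h(z_0)>0$, the rays from the origin cross the arc transversally. The Minkowski functional of $K$ is then Lipschitz in a cone around $\lambda(J)$, and its value at our point is $m-\tau+o(1)\le T-\tau$. If $h(z_0)=0$, the tangent line meets $K$ in a segment $\Sigma\ni0$. Choose $t_n<1$, independent of $n$, so that the closure of $\lambda(J)$ lies in the relative interior of $t_n\Sigma$. Our point is on the same line and equals $n(\lambda(y)+o(1))$, which proves \eqref{eq:inclusion} in this case too.

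Split $b=\sum_\theta b_\theta$ over $O(\sqrt n)$ equally spaced points $\theta\in J$. Each $b_\theta$ is supported in $\{y\in J:|y-\theta|\le n^{-1/2}\}$ and satisfies $|b_\theta^{(k)}|\le C_kn^{k/2}$. Put
\[
 \phi_\theta(z):=\int b_\theta(y)e^{-iny}e^{m\lambda(y)z}\dd y.
\]
Integration by parts shows that multiplying $\phi_\theta$ by $z-\zeta(\theta)$ replaces $b_\theta$ by
\[
 \Big(\frac nm\zeta(y)-\zeta(\theta)\Big)b_\theta-\frac1m\Big(\frac{b_\theta}{\lambda'}\Big)'.
\]
This amplitude obeys the same bounds as $b_\theta$, with an extra factor $n^{-1/2}$. By induction and \eqref{eq:inclusion},
\begin{equation}\label{eq:measure}
 e^{-\tau\lambda(\theta)z}(z-\zeta(\theta))^k\phi_\theta(z)=\int_{(T-\tau)K}e^{xz}\dd\omega_k(x),\qquad\|\omega_k\|\le C_kn^{-(k+1)/2}.
\end{equation}

Fix an integer $D\ge6/\eps$. For each point $\theta$, choose $I\ni\theta$ and put $M(z)=M_I(z)e^{-\tau\lambda(\theta)z}$. Let $P$ be the Taylor polynomial of $1/M$ at $\zeta(\theta)$ of order $D-1$. By Lemma~\ref{lem:filter}, its $k$th coefficient is at most $Cn^{(\cos\varphi_0+\eps)/2}\ell^{-k}$ in modulus. We write
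\[
 \phi_\theta=M_I\cdot e^{-\tau\lambda(\theta)z}P\phi_\theta+(1-MP)\phi_\theta .
\]
By \eqref{eq:measure}, $e^{-\tau\lambda(\theta)z}P\phi_\theta$ is the Laplace transform of a measure on $(T-\tau)K$ of total variation at most $Cn^{-\gamma_\infty(\theta_0)+\eps/2}$. Each $I$ contains $O(n^\eps)$ of the points $\theta$. Lemmas~\ref{lem:class} and~\ref{lem:filter} thus show that the sum of the first terms belongs to $Cn^{-\gamma_\infty(\theta_0)+2\eps}\mathcal F_T$.

For the second terms, we use the bound
\[
 |1-M(z)P(z)|\le Cn\Big(\frac{|z-\zeta(\theta)|}\ell\Big)^De^{\tau h(z)-\tau\Re(\lambda(\theta)z)},\qquad z\in\mathbb C,
\]
in which the exponential factor is at least $1$. Outside the disc of Lemma~\ref{lem:filter}, the bound follows from $|M_I|\le e^{\tau h}$ and the bounds on the coefficients of $P$. Inside, it follows from the Schwarz lemma, because $1-MP$ has a zero of order at least $D$ at the center. Using \eqref{eq:measure} with $k=D$, we get $|(1-MP)\phi_\theta|\le Cn^{1/2-D\eps}e^{Th}$. The sum over $\theta$ is at most $Cn^{-5}e^{Th}$. Replacing $z$ by $z/n$ gives \eqref{eq:realize}.
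\end{proof}

\section{Worst-case approximation of the $\star$-resolvent}\label{sec:proof}
Put $\Gamma=\gamma(K)-\mu(K)/r$, the mean of $\gamma_r$. By Vitali's covering theorem, we can cover the circle, up to a set of measure less than $\eps$, by finitely many disjoint arcs $J_j$ centered at regular angles $\theta_j$. We take them so short that Propositions~\ref{prop:upper} and~\ref{prop:lower} apply and $\gamma_r$ varies by less than $\eps$ on each. Choose smooth cutoffs $0\le\chi_j\le1$, supported in $J_j$, such that the support of $\chi_0:=1-\sum_{j\ge1}\chi_j$ has measure less than $2\eps$. There are then real trigonometric polynomials $\nu_\pm$ with
\begin{equation}\label{eq:nu}
 \nu_-\le\gamma_r(\theta_j)\le\nu_+\ \text{ on }J_j,\qquad\nu_-\le-3,\ \ \nu_+\ge1\ \text{ on }\operatorname{supp}\chi_0,\qquad\bar\nu_\pm=\Gamma+O(\eps),
\end{equation}
where the implied constant is absolute. To obtain them, take continuous functions satisfying these inequalities with a margin $\eps$, and approximate them uniformly. None of these choices depends on $n$.

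\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Upper bound.} Use \eqref{eq:S} and Lemma~\ref{lem:B} with $\nu=\nu_+$ and $\varrho=1$. At infinity, $e^\Psi-w^nSB=O(w^{n-1})$. So there is a polynomial $p$ of degree less than $n$ such that
\[
 (\exp-p)(\Psi(w))=w^nS(w)B(w)+O(1/w).
\]
The last term does not contribute to \eqref{eq:polya}, since $w\Psi'\mathcal Bf(\Psi)$ is analytic at infinity. By \eqref{eq:error}, with $f_t=U(t;\cdot)\tilde v$, the error at time $t$ is
\[
 \sum_{j\ge0}\frac1{2\pi}\int\chi_j(\theta)\,w^nS(w)B(w)\,w\Psi'(w)\,\mathcal Bf_t(\Psi(w))\dd\theta,\qquad w=e^{i\theta+1/n}.
\]
For $j\ge1$, \eqref{eq:nu} shows that $\chi_jSBw\Psi'$ is $d_nn^{\bar\nu_+-\gamma_r(\theta_j)}$ times a slow family. By Proposition~\ref{prop:upper}, the $j$th term has $L_r$ norm at most $Cd_nn^{\bar\nu_++2\eps}$. On the support of $\chi_0$ we have $|SB|\le Cd_nn^{\bar\nu_+-1}$, so \eqref{eq:crude} bounds the remaining term by $Cd_nn^{\bar\nu_+}$. Hence
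\begin{equation}\label{eq:up}
 E^\star_{n-1,r}(K)\le Cd_nn^{\bar\nu_++2\eps}.
\end{equation}

\emph{Lower bound.} Now use $\nu=\nu_-$ and $\varrho=1-2/n$. The families
\[
 b_j(y)=n^{\bar\nu_--\gamma_r(\theta_j)}\chi_j(y)/S(e^{iy}),\qquad j\ge1,
\]
are slow. Let $f_j\in\mathcal F_{t_{n,j}}$ be the functions that Proposition~\ref{prop:lower} associates with them. Realize each $f_j$ as in Item~3 of Lemma~\ref{lem:class}, and set the coefficient equal to zero on $[t_{n,j},1]$.

We add one autonomous block, $\operatorname{diag}(x_1,\dots,x_n)$, with initial vector $n^{-1/2}(1,\dots,1)^T$. The $x_k$ are Fekete points of $K$, so their Lagrange polynomials are bounded by $1$ on $K$. Our equation is the direct sum of all these blocks, with equal weights on their initial vectors. The number of blocks is independent of $n$.

Let $p$ be any polynomial of degree less than $n$. Put $g=\exp-p$, and let $\mathrm{err}$ be the $L_r$ norm of the error \eqref{eq:error} for this equation. The error of the $j$th block is constant on $[t_{n,j},1]$, so
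\begin{equation}\label{eq:hold}
 |\langle f_j,g\rangle|\le C(1-t_{n,j})^{-1/r}\,\mathrm{err}\le Cn^{\gamma_\infty(\theta_j)-\gamma_r(\theta_j)}\,\mathrm{err}.
\end{equation}
The error of the autonomous block has the entries $n^{-1/2}g(tx_k)$. With $g_0$ from \eqref{eq:scalar}, $q=g-g_0$ is a polynomial of degree less than $n$. Expanding $t\mapsto q(tx_k)$ in Legendre polynomials gives $|q(x_k)|\le n\|q(\cdot\,x_k)\|_{L_2}$. Therefore $\max_K|q|\le\sum_k|q(x_k)|\le Cn^2(\mathrm{err}+d_n)$, and the Bernstein--Walsh inequality yields
\begin{equation}\label{eq:fekete}
 \max_{K_n}|g|\le Cn^2(\mathrm{err}+d_n).
\end{equation}

On the other hand, $p(\varrho\Psi)w^{-n}/S$ vanishes at infinity. So, whatever $p$ is,
\[
 \frac1{2\pi}\int_0^{2\pi}\frac{g(\varrho\lambda(y))\,e^{-iny}}{S(e^{iy})}\dd y=B(0),\qquad|B(0)|\asymp d_n.
\]
Multiply by $n^{\bar\nu_-}$ and insert the partition $\sum_j\chi_j=1$. By \eqref{eq:nu}, the part with $\chi_0$ is at most $n^{-3}\max_K|g|$. For $j\ge1$, we pair \eqref{eq:realize} with $g$ and bound the remainder by \eqref{eq:crude}. Together with \eqref{eq:hold} and \eqref{eq:fekete}, this gives
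\[
 d_nn^{\bar\nu_-}\le C\sum_{j\ge1}n^{\gamma_r(\theta_j)-\gamma_\infty(\theta_j)+2\eps}|\langle f_j,g\rangle|+Cn^{-3}\max_{K_n}|g|\le Cn^{2\eps}\,\mathrm{err}+\frac{Cd_n}n.
\]
As $\Gamma\ge-1/2$, we have $\bar\nu_->-1$ for small $\eps$. The last term can then be absorbed, and every $p$ satisfies
\begin{equation}\label{eq:low}
 \mathrm{err}\ge C^{-1}d_nn^{\bar\nu_--2\eps}.
\end{equation}

\emph{Passage to analytic matrices.} Fix $n$. The least error is the distance of $\tilde u$ from the span of $U_0\tilde v,\dots,U_{n-1}\tilde v$. These functions are linearly independent, as the autonomous block shows. The distance is thus continuous under uniform convergence of $\tilde u$ and the $U_k\tilde v$. By dominated convergence in the iterated integrals, such convergence holds when the coefficients converge boundedly and strongly for almost every $t$.

By the spectral theorem and $0\in K$, each of the finitely many values of our coefficient is a strong limit of finite-rank normal operators with spectra in $K$. The ranges of such approximants, together with $\tilde v$, span a finite-dimensional reducing subspace. On it, the coefficient has the form $e^{iZ(t)}\Lambda(t)e^{-iZ(t)}$, where $Z$ is a Hermitian step function and $\Lambda$ is a diagonal step function with entries in $K$. Extend $Z$ and $\Lambda$ by zero to $\mathbb R$, and convolve both with a narrow Gaussian. The resulting coefficient is analytic and normal, and its spectra lie in $K$ by convexity. It converges boundedly almost everywhere as the width tends to zero. Hence the right-hand side of \eqref{eq:low} is a lower bound for $E^\star_{n-1,r}(K)$.

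Finally, $E_{n-1}(K)\asymp d_n$ and $\bar\nu_\pm=\Gamma+O(\eps)$. Since $\eps$ is arbitrarily small, \eqref{eq:up} and \eqref{eq:low} prove the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}
If $\gamma(K)=0$, the bounded harmonic function $\arg(1+w\Psi''/\Psi')$ has zero boundary values almost everywhere. Then $\Psi''=0$, and $K$ is a disc. For all other sets, the ratio in Item~1 is unbounded by Theorem~\ref{thm:main}.

Conversely, let $K$ be the disc with center $c_0$ and radius $c$, and let $p$ be the Taylor polynomial of $\exp$ of degree $n$ at $c_0$. Replacing $\tilde A$ by $t\tilde A(t\,\cdot)$ reduces the error at time $t$ to an error at time $1$. We have $\|\tilde A-c_0I\|\le c$ and $\langle e^{c_0z}f,g\rangle=\langle f,g(\cdot+c_0)\rangle$. The error is therefore at most $|e^{c_0}|\sum_{k>n}c^k/k!\le CE_n(K)$, which proves Item~1.

The equality $\gamma(K)=1/2$ holds exactly when $\Re\kappa=0$ almost everywhere, that is, when all the arcs are straight. Items~2 and~3 now follow from Theorem~\ref{thm:main}.

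For the ellipse, $\Psi(w)=\frac12(\rho w+\rho^{-1}w^{-1})$. This gives
\[
 \kappa(\theta)=\frac{1+\rho^{-2}e^{-2i\theta}}{1-\rho^{-2}e^{-2i\theta}},\qquad\cos\varphi(\theta)=\frac{1-k}{|1-ke^{4i\theta}|}.
\]
By Parseval's identity for $(1-ke^{4i\theta})^{-1/2}$, the mean of $|1-ke^{4i\theta}|^{-1}$ is
\[
 \sum_{j\ge0}\binom{-1/2}{j}^2k^{2j}=\frac2\pi\int_0^{\pi/2}\frac{\mathrm d\theta}{\sqrt{1-k^2\sin^2\theta}}.
\]
The resulting exponent is continuous in $k$, with limits $0$ as $k\to0$ and $1/2$ as $k\to1$.\qed

\section{Conclusion}\label{sec:conc}
For normal coefficients with spectra in an admissible set, Theorem~\ref{thm:main} gives the exact power of $n$ by which the bound of \cite{Po24} changes when commutativity is dropped. The lower bound applies to every method that returns a $\star$-polynomial with constant coefficients, however these coefficients are chosen. It does not cover methods with time-dependent coefficients.

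Three questions remain open. Our examples depend on $n$ and grow in size, and we do not know the exponent for a fixed size $N$. We have not determined whether the factor $n^{o(1)}$ can be replaced by a constant. Finally, Lemma~\ref{lem:decay} relies on orthonormal eigenvectors, so the exponent may be different when only the field of values is required to lie in $K$.

\end{document}
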